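\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}[1]{\mathbb I[#1]}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\risk}{\mathfrak R_{n,H}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}

\title{\bf The Easiest Generalized Average Treatment Effect of a Time-Varying Treatment:\\ A Sharp Threshold for Finite Markov Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a single treatment decision, poor overlap can be sidestepped by choosing which average of unit-level effects to estimate. We ask how far this strategy can go when the first treatment is followed by $H$ further decisions. The analyst may choose any target population and may compare any treatment sequence with any smaller one, provided that the two differ in the first treatment. Treatment is sequentially ignorable, and the outcome is bounded but otherwise unrestricted. We make two main contributions. First, when covariates and treatments form a finite Markov chain with positive transition probabilities, we find a sharp threshold at $\log n=\kappa H$, where $\kappa$ is given to within $O(1/m)$ by a convex program over regimes of length $m$. Above the threshold, a weighted estimator is consistent for one such average. Below it, the data cannot distinguish a population in which every comparison favors treatment for every unit from one in which every comparison goes against it. The exponent is positive whenever treatment responds to the current covariate. Second, we find $\kappa$ in closed form when the covariates, possibly continuous, form a Doeblin chain whose law is unaffected by treatment, and the propensity score depends only on the current covariate and is bounded away from 0 and 1. An easiest estimand then compares the regimes that clip the propensity score from below and from above at a common level.
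\end{abstract}

\section{Introduction}

When treated and untreated units overlap poorly, a standard remedy is to change the estimand. \citet{crump} trim the population and \citet{li} weight it by overlap. \citet{ks} place these proposals in one family, the Generalized Average Treatment Effect (GATE), and use Kernel Optimal Matching to search the family for its most easily estimated member. The search is legitimate because any GATE with nonnegative, normalized weights is an average of treatment effects. If treatment helps everyone, the estimand is positive whichever population is selected.

\citet{ks} close by proposing to carry this program over to time-dependent confounding. The need is greater there, since inverse probability weighting (IPW) multiplies one propensity score per period and deteriorates exponentially with the horizon. \citet{flip} still describe longitudinal weighting and trimming as unresolved. Existing proposals select on baseline covariates, contrast regimes that stay close to observed practice, or weight by counterfactual propensity scores. Existing lower bounds concern a regime fixed in advance, so they leave open whether a well-chosen estimand escapes the exponential cost. Section~\ref{related} of the Supplementary Material reviews this work.

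In this paper we show that no choice escapes it when covariates and treatments form a finite Markov chain with positive transitions and treatment responds to the current covariate. We also find the exact exponential rate for the best choice (Theorem~\ref{main}). The result covers every average of unit-level effects of more against less treatment in which the first treatment differs. The weights may depend on outcomes and on unobserved characteristics, and nothing is assumed about the outcome except boundedness. The upper and lower bounds match because the optimality of the best pair of regimes has a dual certificate, and the certificate can be turned into a population in which later treatments conceal the effect of the first.

Three further results complete the picture. First, for Markov covariates whose law does not depend on treatment, and a propensity score $\phi$ that depends on the current covariate, the best regimes treat with probabilities $\max(\phi,q)$ and $\min(\phi,q)$ for an explicit $q$ (Theorem~\ref{closed}). When $\phi$ is symmetrically distributed about $1/2$, they halve the exponent of the best comparison that holds later treatments fixed. Second, a lower bound that is not sharp holds without any Markov assumption (Theorem~\ref{general}). Third, in finite Markov designs, any pattern of effects of the treatments given more than $(1+\varepsilon)\log n/\kappa$ periods before the outcome can be concealed (Theorem~\ref{window}).

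Section~\ref{gate} defines the longitudinal GATE and its weighted estimator. Section~\ref{easiest} presents the results, Section~\ref{illustration} works through an example, and Section~\ref{conclusion} concludes. All proofs are in the Supplementary Material.

\section{Longitudinal Generalized Average Treatment Effect}\label{gate}

We observe $n$ independent copies of $(Z,Y)$. Here $Z=Z_{0:H}$, and $Z_k=(X_k,T_k)\in\cZ=\cX\times\{0,1\}$ records the covariates and then the treatment at time $k$. The space $\cX$ is standard Borel and $Y\in[0,1]$. We call the law of $Z$ the \emph{design}, and write $z=(x,t)$ for a value of $Z$.

Each unit has an unobserved type $U$. For every treatment sequence $a=a_{0:H}$, the type determines the potential covariates $X_k(a)$, which depend on $a$ only through $a_{0:k-1}$, and hence the potential history $Z(a)=(X_k(a),a_k)_{k\le H}$. Let $Y(a)\in[0,1]$ be the potential outcome and $g_a(U)=\E[Y(a)\mid U]$. We assume non-interference and consistency, $Z=Z(T)$ and $Y=Y(T)$. Write $\phi_k(t\mid Z_{0:k-1},X_k)$ for the conditional probability that $T_k=t$. Throughout, treatment is assigned as in a sequentially randomized trial.

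\begin{assumption}[Sequential ignorability]\label{ign}
For every $a$,
\[
\PP(T=a\mid U,Y(\cdot))=\prod_{k=0}^H\phi_k\big(a_k\mid Z_{0:k-1}(a),X_k(a)\big).
\]
\end{assumption}

A \emph{population} $P$ is any specification of types and potential outcomes that satisfies these conditions and produces the given design. The main theorem uses two further assumptions, both on the design alone. The constant $\eta>0$, the law of $Z_0$ and the transition probabilities do not change with $H$.

\begin{assumption}[Overlap in each period]\label{ovl}
$\phi_k(t\mid\cdot)\ge\eta$ for all $k$ and $t$.
\end{assumption}

\begin{assumption}[Finite Markov design]\label{mkv}
$\cX$ is finite, and $(Z_k)$ is a Markov chain that moves from $s\in\cZ$ to $(x,t)$ with probability $p(x\mid s)\phi(t\mid s,x)$, where $p\ge\eta$.
\end{assumption}

This allows feedback from treatments to covariates and persistence in treatment. The outcome may depend on the entire history.

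With several periods we must also say which sequences may be compared. Fix a nonempty set $\cR\subset\{0,1\}^2$. A pair $(a,b)$ is a \emph{comparison} if $a_0=1$, $b_0=0$ and $(a_k,b_k)\in\cR$ for all $k\ge1$. Table~\ref{classes} lists the main examples. The monotone class contains the other two. Requiring $a_0\ne b_0$ stops the analyst from studying only the last treatment, which is a one-period problem. We remove this requirement in Section~\ref{back}.

\begin{table}[t]
\centering
\caption{Three classes of comparisons.}\label{classes}
\begin{tabular}{lll}
\toprule
Class & Restriction for $k\ge1$ & Effect\\
\midrule
Sustained & $a_k=1,\ b_k=0$ & always against never treating\\
Direct & $a_k=b_k$ & first treatment, later ones held fixed\\
Monotone & $a_k\ge b_k$ & more against less treatment\\
\bottomrule
\end{tabular}
\end{table}

A longitudinal GATE is an average
\begin{equation}
\tau_V=\int\big(g_a(u)-g_b(u)\big)\,V(du,da,db),
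\end{equation}
where $V$ is a probability distribution on types and comparisons. For $H=0$, $U=X_0$ and $V$ supported on the sample, this is the GATE of \citet{ks} with nonnegative, normalized weights. We allow $V$ to depend on the data and on the unknown population in any way. Every GATE lies in the smallest closed interval $\mathcal I(P)$ that contains the effects $g_a(u)-g_b(u)$ of all comparisons. The minimax error of estimating \emph{some} GATE is therefore
\begin{equation}
\risk=\inf_{\hat\tau}\sup_P\E_P\dist\big(\hat\tau,\mathcal I(P)\big),
\end{equation}
where the estimator may use knowledge of the design.

We next describe GATEs that can be estimated by weighting. A \emph{tree} $\omega$ of depth $m$ assigns a covariate value to every binary string of length less than $m$. It describes how one unit would respond to treatment. Under $a\in\{0,1\}^m$ it produces the history $\omega[a]=(\omega(a_{1:k-1}),a_k)_{k=1}^m$. A \emph{regime} of length $m$ is a measurable function $\pi:\cZ^m\to[0,1]$ such that
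\begin{equation}\label{regime}
\sum_a\pi(\omega[a])=1\qquad\text{for every tree }\omega.
\end{equation}
Regimes are exactly the products $\prod_k\pi_k(t_k\mid z_{1:k-1},x_k)$ of sequential assignment probabilities. Indeed, changing one last-level value of $\omega$ in \eqref{regime} shows that $\sum_t\pi(z_{1:m-1},x,t)$ does not depend on $x$. This sum is a regime of length $m-1$, and induction applies.

Let $\cR^m$ be the set of pairs of length-$m$ sequences with $(a_k,b_k)\in\cR$ for all $k$. A pair of regimes $\pi=(\pi_1,\pi_0)$ is \emph{admissible} if, for every two trees $\omega_1,\omega_0$, the distributions $\pi_1(\omega_1[\cdot])$ and $\pi_0(\omega_0[\cdot])$ have a coupling supported on $\cR^m$. Two trees appear because the first treatment may change how a unit's covariates evolve.

For a pair of length $H$, let $W_j=\pi_j(Z_{1:H})/\prod_{k=1}^H\phi_k(T_k\mid Z_{0:k-1},X_k)$. Writing $\E_n$ for the sample mean, define
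\begin{equation}\label{est}
\tau_\pi=\E\left[\frac{2T_0-1}{\phi_0(T_0\mid X_0)}W_{T_0}Y\right],\qquad
\hat\tau_\pi=\E_n\left[\frac{2T_0-1}{\phi_0(T_0\mid X_0)}\min\Big(W_{T_0},\frac nH\Big)Y\right].
\end{equation}
Let $\PP^j$ be the law of $Z$ when $T_0$ is set to $j$ and $\pi_j$ is followed afterwards.

\begin{lemma}\label{ipw}
Under Assumptions~\ref{ign} and \ref{ovl}, if $\pi$ is admissible, then $\tau_\pi$ is a GATE in every population, and
\[
\E|\hat\tau_\pi-\tau_\pi|\le\sqrt{2/(\eta H)}+\PP^1(W_1>n/H)+\PP^0(W_0>n/H).
\]
\end{lemma}

\section{The easiest longitudinal GATE}\label{easiest}

We first choose the admissible pair closest to observed practice (Section~\ref{program}) and show that no other estimand or estimator has a smaller exponent (Section~\ref{threshold}). We then describe the solution (Section~\ref{which}) and extend the lower bound in two directions (Sections~\ref{nonmarkov} and \ref{back}).

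\subsection{Minimizing the divergence from observed practice}\label{program}

By Lemma~\ref{ipw}, what matters is the typical size of $\log W_j$ under $\PP^j$. For a Markov design, a starting state $z_0=s$ and $z\in\cZ^m$, let
\[
p^s(z)=\prod_{k=1}^mp(x_k\mid z_{k-1}),\qquad
\phi^s(z)=\prod_{k=1}^m\phi(t_k\mid z_{k-1},x_k).
\]
The mean log-weight of a regime $\pi_j$ over $m$ periods is the Kullback--Leibler divergence
\[
D_s(\pi_j)=\sum_zp^s(z)\pi_j(z)\log\frac{\pi_j(z)}{\phi^s(z)}.
\]
The admissible pairs of length $m$ form a nonempty polytope $\mathcal A_m$, which does not depend on the transition probabilities. Define
\begin{equation}\label{kappa}
\kappa_m=\frac1m\min_{\pi\in\mathcal A_m}\ \max_{j\in\{0,1\},\,s\in\cZ}D_s(\pi_j),\qquad
\kappa=\inf_{m\ge1}\kappa_m.
\end{equation}
Each $\kappa_m$ is the value of a finite convex program. As in \citet{ks}, one program chooses both the estimand and the weights that estimate it.

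\subsection{The sample-size threshold}\label{threshold}

For $\mu:\cZ^{H+1}\to[0,1]$, let $\mathbb O_\mu$ be the law of $(Z,Y)$ in which $Z$ follows the design and $Y\mid Z\sim\mathrm{Bernoulli}(\mu(Z))$. Distances between laws are in total variation. Limits are taken as $H\to\infty$, with $n$ depending on $H$.

\begin{theorem}\label{main}
Suppose Assumptions~\ref{ign}--\ref{mkv} hold, and fix $\cR$.
\begin{enumerate}
\item[(a)] For every $m$, $\kappa_m-C/m\le\kappa\le\kappa_m$, where $C=(1+1/\eta)\log(1/\eta)$.
\item[(b)] If $\liminf H^{-1}\log n>\kappa$, there are admissible pairs $\pi$, the same for all populations, with $\sup_P\E_P|\hat\tau_\pi-\tau_\pi|\to0$. In particular, $\risk\to0$.
\item[(c)] Let $0<r<\kappa$ and $0<\delta\le1/2$. There is $c>0$ such that, for all large $H$ and every measurable $\mu:\cZ^{H+1}\to[\delta,1-\delta]$, there are populations $P_+$ and $P_-$ whose laws of $(Z,Y)$ are both within $e^{-rH}$ of $\mathbb O_\mu$ and for which
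\[
\mathcal I(P_+)\subset[\delta-e^{-cH},1],\qquad \mathcal I(P_-)\subset[-1,-\delta+e^{-cH}].
\]
In particular, $\liminf\risk\ge1/2$ if $\limsup H^{-1}\log n<\kappa$.
\end{enumerate}
\end{theorem}

Part (c) applies at every regression function bounded away from 0 and 1. Suppose that 99\% of those who skip the first treatment survive, against 1\% of those who take it, whatever their covariates. Below the threshold, these data remain compatible with a population in which every comparison favors treatment for every unit. The contrast that sets $T_0$ and then follows observed practice is easy to estimate at any horizon, but in this population it is close to $-0.98$.

For the sustained class, $\mathcal A_m$ contains only the pair of static regimes. Hence \emph{no choice of target population improves on the exponent of truncated IPW for the unweighted effect of always against never treating}. In every class the optimum in (b) weights all units equally, so all gains in the exponent come from choosing the sequences to compare.

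For the monotone class the constant $1/2$ is exact when $n\to\infty$. Treating at time 0 and then following observed practice, against never treating, is a monotone GATE. The estimator $\E_n[T_0Y/\phi_0(1\mid X_0)]-1/2$ simply guesses the never-treated mean, and has error at most $1/2+(\eta n)^{-1/2}$.

Attaining the threshold does not require knowing $p$ or $\phi$. Fix $m$ with $\kappa_m<\liminf H^{-1}\log n$. One may estimate the transitions and solve \eqref{kappa} on half of the sample, and compute \eqref{est} on the other half. The selected estimand is still exactly a GATE, and the error tends to zero in probability (Section~\ref{proofmain}).

\subsection{Which regimes are easiest to compare?}\label{which}

The problem has an explicit solution in the following designs. They include independent, identically distributed covariates of any dimension.

\begin{assumption}[Covariate law unaffected by treatment]\label{exo}
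Given the past, $X_k$ has law $p(\cdot\mid X_{k-1})$, where $p(\cdot\mid x)\ge\eta\nu_0$ for all $x$ and some probability measure $\nu_0$. For $k\ge1$, $\phi_k(1\mid Z_{0:k-1},X_k)=\phi(X_k)$. The function $\phi$ is not almost surely constant under the stationary law $\nu$ of $p$.
\end{assumption}

This is a condition on the observed law. It does not rule out effects of treatment on an individual unit's covariates. Let $\kl(u,v)=u\log(u/v)+(1-u)\log((1-u)/(1-v))$, and put
\[
K_1(q)=\E_\nu\kl(\max(\phi,q),\phi),\qquad K_0(q)=\E_\nu\kl(\min(\phi,q),\phi).
\]
The function $K_1-K_0$ is continuous and strictly increasing. It has a unique root $q^*$, strictly between the essential infimum and supremum of $\phi$. Also define $q^\circ$ by $\logit q^\circ=\E_\nu\logit\phi$.

\begin{theorem}\label{closed}
Under Assumptions~\ref{ign}, \ref{ovl} and \ref{exo}, parts (b) and (c) of Theorem~\ref{main} hold with the exponents and regimes in Table~\ref{solutions}.
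\end{theorem}

\begin{table}[t]
\centering
\caption{Exponents and optimal per-period treatment probabilities under Assumption~\ref{exo}.}\label{solutions}
\begin{tabular}{lccc}
\toprule
Class & $\kappa$ & $\pi_1$ & $\pi_0$\\
\midrule
Sustained & $\max\{-\E_\nu\log\phi,\,-\E_\nu\log(1-\phi)\}$ & $1$ & $0$\\[2pt]
Direct & $-\log\big(e^{\E_\nu\log\phi}+e^{\E_\nu\log(1-\phi)}\big)$ & $q^\circ$ & $q^\circ$\\[2pt]
Monotone & $K_1(q^*)=K_0(q^*)$ & $\max(\phi,q^*)$ & $\min(\phi,q^*)$\\
\bottomrule
\end{tabular}
\end{table}

The monotone solution intervenes only when the propensity score is on the wrong side of $q^*$. The direct solution uses stabilized weights \citep{msm}, with numerator $q^\circ$ in place of the marginal treatment probability. Since $\kappa_{\rm dir}=\min_q(K_1+K_0)$ and $\kappa_{\rm mon}=\min_q\max(K_1,K_0)$,
\[
\tfrac12\kappa_{\rm dir}\le\kappa_{\rm mon}<\kappa_{\rm dir}<\kappa_{\rm sus}.
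\]
The first inequality is an equality when $\phi$ is symmetrically distributed about $1/2$.

\subsection{Designs without Markov structure}\label{nonmarkov}

For an arbitrary design, we measure how strongly treatment responds to new covariates by
\[
\Delta_k=\min_{v}\E\big[\,|\phi_k(1\mid Z_{0:k-1},X_k)-v|\ \big|\ Z_{0:k-1}\big].
\]
Let $\bar\Delta$ and $\bar T$ be the averages of $\Delta_k$ and $T_k$ over $k=1,\dots,H$. Note that $\mathbb O_{1/2}$ arises from a population in which no treatment affects any outcome.

\begin{theorem}\label{general}
For any design, $q\in[0,1]$ and $\gamma>0$, there is a population satisfying Assumption~\ref{ign} in which $g_a(U)$ is nondecreasing in every $a_k$, every monotone comparison has effect at least $1/2$ on every unit, and the law of $(Z,Y)$ is within
\[
\PP\big(|\bar T-q|>\bar\Delta-\gamma\big)+e^{-\gamma^2H/8}
\]
of $\mathbb O_{1/2}$. Consequently, under Assumptions~\ref{ign}--\ref{mkv}, $\kappa>0$ for all three classes in Table~\ref{classes} if $\phi(1\mid s,x)$ varies with $x$ for some $s$.
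\end{theorem}

Conversely, if treatment depends only on the previous treatment, then $\kappa=0$ for the direct and monotone classes. Running the observed treatment chain from a common start in both arms gives $\kappa_m\le m^{-1}\log(1/\eta)$. For these two classes, the exponential cost is therefore due to the dependence of treatment on time-varying covariates.

\subsection{How far back can effects be detected?}\label{back}

We now stop singling out the first treatment. All early treatments can be concealed at once.

\begin{theorem}\label{window}
Suppose Assumptions~\ref{ign}--\ref{mkv} hold. Let $\kappa$ be the monotone exponent and $0<r<\kappa$. There is $c>0$ such that the following holds for all large $h$, all $H\ge h$ and all $\psi:\{0,1\}^{H-h+1}\to[0,1]$. Some population has a law of $(Z,Y)$ within $e^{-rh}$ of $\mathbb O_{1/2}$ and satisfies
\[
\Big|g_a(u)-\tfrac12\psi(a_{0:H-h})-\tfrac12F_u(a_{H-h+1:H})\Big|\le e^{-ch}\qquad\text{for all }u,a,
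\]
where each $F_u$ takes values in $[0,1]$ and is nondecreasing in every argument.
\end{theorem}

Take $h=\lceil(1+\varepsilon)\log n/\kappa\rceil$ and $r>\kappa/(1+\varepsilon)$. As $n\to\infty$, a sample of size $n$ cannot distinguish this population from one without effects. Yet any average of $g_a-g_b$ over ordered pairs $a\ge b$ is at least half the corresponding average of $\psi(a_{0:H-h})-\psi(b_{0:H-h})$, up to $2e^{-ch}$. In the other direction, Theorem~\ref{main}(b) with a shifted time origin gives an estimable GATE for the treatment given $\lfloor(1-\varepsilon)\log n/\kappa\rfloor$ periods before the end.

\section{Illustration}\label{illustration}

Suppose that a patient is independently well or unwell at each visit, with equal probabilities, and is treated with probability $0.2$ or $0.8$ accordingly. Overlap at any one visit is good. Here $q^*=q^\circ=1/2$, and Theorem~\ref{closed} gives Table~\ref{example}. The best monotone estimand compares two regimes. One starts on treatment and treats well patients half of the time. The other starts off treatment and treats unwell patients half of the time. Both otherwise follow observed practice.

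\begin{table}[h]
\centering
\caption{Thresholds in the example. The last column ignores subexponential factors and is not a finite-sample guarantee.}\label{example}
\begin{tabular}{lcc}
\toprule
Class & $e^{\kappa H}$ & $\log n/\kappa$ at $n=10^6$\\
\midrule
Sustained & $2.5^H$ & 15\\
Direct & $1.25^H$ & 62\\
Monotone & $1.25^{H/2}$ & 124\\
\bottomrule
\end{tabular}
\end{table}

The example also shows how concealment works. Let the first treatment determine which of two independent sequences of well and unwell visits a patient experiences. Call a visit critical if the patient would be well at it after $T_0=1$ and unwell after $T_0=0$. Let the first treatment add $1/2$ to the survival probability, and let treatment at a majority of critical visits add the other $1/2$. No treatment ever harms. Patients with $T_0=1$ are treated at about 20\% of their critical visits, and the others at about 80\%. All but an exponentially small fraction therefore receive exactly one of the two benefits, and survival looks like a fair coin toss.

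\section{Conclusion}\label{conclusion}

For finite Markov designs with positive transitions, we found the exact exponential rate of the sample size needed to estimate some longitudinal GATE. Choosing the target population does not lower this rate. Choosing the treatment sequences can lower it considerably, but for ordered sequences it stays positive when treatment responds to current covariates.

The lower bounds rely on unrestricted outcomes and unrestricted unit-level effects on covariates. An outcome model, or an assumption that the effects of early treatments fade, can remove the exponential cost. Our results show that some such assumption is needed even when the estimand may be chosen freely. We have not determined the subexponential factors or the behavior at the threshold. With feedback, we obtain the monotone exponent from convex programs whose size grows quickly with $m$, and we do not know a closed form.

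\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Related work}\label{related}

The idea of optimizing over the estimand is due to \citet{crump} and \citet{li}, and the joint choice of estimand and balancing weights to \citet{ks}. In longitudinal studies, trimming is usually confined to baseline covariates \citep{petersen}. \citet{kennedy} introduced incremental interventions, and \citet{kim} studied their variance over many periods. \citet{flip} extended weighting and trimming through flip interventions. The clipped regimes in Table~\ref{solutions} belong to their family, so what is new about them is their optimality. \citet{cross} weight the effect of one fixed sequence against another by counterfactual propensity scores. For always against never treating, their estimand is a sustained GATE after normalization, and our lower bound applies to it.

Asking an estimand to be a convex average of effects is common in econometrics \citep[e.g.,][]{blandhol}. Closest to our monotone class is \citet{leung}, who uses monotone couplings to write exposure contrasts under interference as averages over ordered assignment vectors. His results concern identification.

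Lower bounds for off-policy evaluation over long horizons include those of \citet{jl}, \citet{ku}, \citet{hw} and \citet{jajoo}. They fix the target policy. It then suffices to alter outcomes on histories that are common under that policy and rare in the data. That argument does not cover an analyst who can move to another estimand. We need a single population in which every comparison has a large effect on every unit.

\citet{cd} showed that the sample size needed for importance sampling is governed by the exponential of a Kullback--Leibler divergence, and our upper bound uses their truncation idea. Our separation argument is related to the duality of \citet{strassen}, and our large-deviation bound is the method of types \citep{csiszar}.

\section{Omitted proofs}

By Assumption~\ref{ign}, $\E[Y\mid U,T]=g_T(U)$, and $\PP(T=t\mid U)$ depends on $U$ only through $Z(t)$. Hence
\begin{equation}\label{posterior}
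\text{the law of $U$ given $Z=z$ is its law given $Z(t)=z$.}
\end{equation}
To construct a population we specify $U$, the potential covariates and $g_a(U)\in[0,1]$. We then set $Y(a)=\ind{N\le g_a(U)}$ for an independent uniform $N$, and assign treatments by the $\phi_k$ with independent randomization.

\subsection{Proof of Lemma~\ref{ipw}}

For each type, the potential covariates after $a_0=j$ form a tree $\omega_j$ of depth $H$. Assumption~\ref{ign} gives
\[
\E\left[\frac{\ind{T_0=j}W_jY}{\phi_0(j\mid X_0)}\,\Big|\,U\right]=\sum_{a\in\{0,1\}^H}\pi_j(\omega_j[a])\,g_{(j,a)}(U).
\]
Couple the distributions $\pi_j(\omega_j[\cdot])$ on $\cR^H$, taking the coupling of least Euclidean norm so that the choice is measurable. Subtracting and averaging over $U$ writes $\tau_\pi$ as a GATE.

The density of $\PP^j$ with respect to the design is $\ind{T_0=j}W_j/\phi_0(j\mid X_0)$. Truncation therefore changes the mean by at most $\sum_j\PP^j(W_j>n/H)$. Each summand of $\hat\tau_\pi$ has second moment at most $2n/(\eta H)$, so the variance is at most $2/(\eta H)$. \qed

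\subsection{Proof of Theorem~\ref{main}}\label{proofmain}

\paragraph{Part (b).} Choose $m$ with $\kappa_m<\liminf H^{-1}\log n$, and a minimizer in \eqref{kappa}. Apply it on each of $L=\lfloor H/m\rfloor$ consecutive blocks, and use a fixed pair of treatments from $\cR$ in the remaining periods. The resulting pair is admissible. Indeed, we can couple the first block, and given its two treatment sequences the next block is again described by two trees, so we can continue block by block.

Under $\PP^j$, $\log W_j$ is a sum of $L$ block terms and a remainder of at most $m\log(1/\eta)$. Given the past, each block term has mean at most $m\kappa_m$. Its second moment is bounded uniformly over regimes of length $m$, because $u\log^2u$ is bounded on $[0,1]$ and $\phi^s\ge\eta^m$. Chebyshev's inequality for the martingale part gives $\PP^j(W_j>n/H)=O(1/H)$. Lemma~\ref{ipw} now proves (b).

If the design is unknown, half of the sample estimates $p$ and $\phi$ with error $O_p(n^{-1/2})$. The plug-in minimizer $\hat\pi$ lies in $\mathcal A_m$. By uniform continuity, $\max_{j,s}D_s(\hat\pi_j)\to m\kappa_m$ in probability, so the preceding argument applies conditionally on that half. Using $\hat\phi$ multiplies all weights by $1+O_p(Hn^{-1/2})$, uniformly over histories. The weights have bounded mean and $Hn^{-1/2}\to0$, so the estimate changes by $o_p(1)$.

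\paragraph{Reduction of part (c) to a mask.} Suppose that types and potential covariates producing the design have been chosen. A \emph{mask} with error $\epsilon$ on a set $G$ of histories is a function $F(u,a)\in\{0,1\}$ such that
\begin{align}
&F(u,a)\ge F(u,b)&&\text{for all types $u$ and comparisons $(a,b)$},\label{m1}\\
&\epsilon(z):=\PP\big(F(U,T)=T_0\mid Z=z\big)\le\epsilon&&\text{for all }z\in G.\label{m2}
\end{align}
By \eqref{m1}, $F$ equals the first treatment on at least one side of every comparison. By \eqref{m2}, this is rare for the sequence that a unit actually receives.

\begin{lemma}\label{mask}
Given a mask with error $\epsilon<\delta$ on $G$, and $\mu$ with values in $[\delta,1-\delta]$, there are populations $P_\pm$ whose laws of $(Z,Y)$ are within $\PP(Z\notin G)$ of $\mathbb O_\mu$ and in which $\pm(g_a(u)-g_b(u))\ge\delta-\epsilon$ for all types and comparisons.
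\end{lemma}

\begin{proof}
Put $\tilde\mu(z)=(\mu(z)-t_0\epsilon(z))/(1-\epsilon(z))$ on $G$, and $\tilde\mu=\mu$ elsewhere. On $G$ it lies in $[\mu-\epsilon,\mu]$ if $t_0=1$ and in $[\mu,\mu+\epsilon]$ if $t_0=0$. Thus $\delta-\epsilon\le\tilde\mu\le1-\delta+\epsilon$. Define
\[
g_a(U)=\begin{cases}a_0&\text{if }F(U,a)=a_0,\\ \tilde\mu(Z(a))&\text{otherwise.}\end{cases}
\]
For $z\in G$ we have $\E[Y\mid Z=z]=t_0\epsilon(z)+(1-\epsilon(z))\tilde\mu(z)=\mu(z)$ exactly, which gives the distance bound. For a comparison, \eqref{m1} forces $g_a(U)=1$ or $g_b(U)=0$. In either case $g_a(U)-g_b(U)\ge\delta-\epsilon$. This defines $P_+$. For $P_-$, apply the construction to $1-\mu$ and replace $Y(a)$ by $1-Y(a)$.
\end{proof}

\paragraph{Block laws with small divergence cannot be coupled.} Fix $m$. A \emph{forest} $\xi=(\omega_s)_{s\in\cZ}$ consists of one tree of depth $m$ for each starting state. Let $\rho$ be the law under which $\omega_s(\emptyset)\sim p(\cdot\mid s)$ and $\omega_s(a_{1:k})\sim p(\cdot\mid\omega_s(a_{1:k-1}),a_k)$, with independent randomization at every node of every tree. Every forest has positive probability, and
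\begin{equation}\label{treelaw}
\rho(\omega_s[t]=z)=p^s(z)\qquad\text{for }z=(x,t)\in\cZ^m.
\end{equation}
For a probability distribution $Q$ on $\cZ\times\cZ^m$ with first marginal $Q(s)$, define
\[
I(Q)=\sum_{s,z}Q(s,z)\log\frac{Q(s,z)}{Q(s)p^s(z)\phi^s(z)},\qquad
Q^\xi(a)=\sum_s\frac{Q(s,\omega_s[a])}{p^s(\omega_s[a])}.
\]
The function $I$ is continuous and convex, and $Q^\xi$ is linear in $Q$.

\begin{lemma}\label{restart}
Suppose that, for all forests $\xi_1,\xi_0$, the vectors $Q_1^{\xi_1}$ and $Q_0^{\xi_0}$ are the two marginals of a nonnegative measure on $\cR^m$. Then $\max_jI(Q_j)\ge m\kappa_m-C$.
\end{lemma}

\begin{proof}
The two vectors have equal total mass for all $(\xi_1,\xi_0)$, so neither mass depends on its forest. Changing one tree at a time shows that $\sum_aQ_j(s,\omega[a])/p^s(\omega[a])$ does not depend on $\omega$. By averaging with \eqref{treelaw}, it equals $Q_j(s)$. Hence $\pi_j^s(z)=Q_j(s,z)/(Q_j(s)p^s(z))$ is a regime whenever $Q_j(s)>0$, and
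\[
I(Q_j)=\sum_sQ_j(s)D_s(\pi_j^s).
\]

We turn these regimes into a single regime $\bar\pi_j$ that has small divergence from every starting state. It maintains a simulated history $\tilde Z_k=(\tilde X_k,T_k)$, $k\ge1$. Draw $\tilde Z_0$ from the first marginal of $Q_j$, and $\tilde X_1\sim p(\cdot\mid\tilde Z_0)$. For $k\ge2$, after seeing $X_k$, draw $\tilde X_k$ from its conditional law given $X_k$ under a maximal coupling of $p(\cdot\mid Z_{k-1})$ and $p(\cdot\mid\tilde Z_{k-1})$. Assign treatments by applying $\pi_j^{\tilde Z_0}$ to the simulated history. Thus $\bar\pi_j(z)$ is the average of $\pi_j^{\tilde Z_0}(\tilde Z_{1:m})$ over the simulation, with $z$ held fixed.

Given a tree $\omega$, run the simulation down all its branches, once for each value of $\tilde Z_0$. This produces a random forest $\tilde\xi$ with $\bar\pi_j(\omega[a])=\E\,Q_j^{\tilde\xi}(a)$ for all $a$. So $\bar\pi_j$ is a regime. Averaging the couplings in the hypothesis shows that $(\bar\pi_1,\bar\pi_0)$ is admissible.

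Now run the real chain from any $s$ under this scheme. By the coupling property, $(\tilde Z_0,\tilde Z_{1:m})$ has law $Q_j$. Convexity of $u\log u$ gives
\[
D_s(\bar\pi_j)\le\E\log\frac{\pi_j^{\tilde Z_0}(\tilde Z_{1:m})}{\phi^s(Z_{1:m})}
=I(Q_j)+\E\log\frac{\phi^{\tilde Z_0}(\tilde Z_{1:m})}{\phi^s(Z_{1:m})}.
\]
Let $\sigma$ be the first $k\ge2$ with $\tilde X_k=X_k$, or $m$ if there is none. Each step succeeds with conditional probability at least $\eta$, so $\E\sigma\le1+1/\eta$. Once the histories meet they stay together. Only the first $\sigma$ factors of the last ratio can differ from one, and each is at most $1/\eta$. Therefore $D_s(\bar\pi_j)\le I(Q_j)+C$ for all $j$ and $s$, and \eqref{kappa} gives the claim.
\end{proof}

\paragraph{The dual certificate.} Let $0<r<r'<\kappa_m-C/m$, and let $B=\{Q:I(Q)\le mr'\}$. This set is nonempty, compact and convex. Consider arrays, indexed by $(\xi_1,\xi_0)$, whose entries are pairs of vectors on $\{0,1\}^m$. The arrays in which every entry is the pair of marginals of a nonnegative measure on $\cR^m$ form a finitely generated, hence closed, convex cone. By Lemma~\ref{restart}, this cone is disjoint from the compact convex set of arrays $(Q_1^{\xi_1},Q_0^{\xi_0})_{\xi_1,\xi_0}$ with $Q_1,Q_0\in B$.

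Some linear functional is therefore nonnegative on the cone and strictly negative on the compact set. Since $\rho$ has full support, we may write its value at an array $(v_1,v_0)$ as
\[
\E_{\rho\otimes\rho}\Big[\sum_av_1(a)f_1(\xi_1,\xi_0,a)-\sum_bv_0(b)f_0(\xi_1,\xi_0,b)\Big].
\]
Nonnegativity on the generators of the cone means that
\begin{equation}\label{order}
f_1(\xi_1,\xi_0,a)\ge f_0(\xi_1,\xi_0,b)\qquad\text{for all }\xi_1,\xi_0\text{ and }(a,b)\in\cR^m.
\end{equation}
Write $\xi_j=(\omega_{j,s})_s$ and $\bar f_j(s,z)=\E_{\rho\otimes\rho}[f_j(\xi_1,\xi_0,t)\mid\omega_{j,s}[t]=z]$. By \eqref{treelaw}, the value of the functional at the array of $(Q_1,Q_0)$ is $\E_{Q_1}\bar f_1-\E_{Q_0}\bar f_0$. Hence $\max_B\E_Q\bar f_1<\min_B\E_Q\bar f_0$. Adding a common constant to $f_1,f_0$ and multiplying both by a positive number preserves \eqref{order}. We may thus assume that
\begin{equation}\label{gap}
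\E_Q\bar f_1\le-1\quad\text{and}\quad\E_Q\bar f_0\ge1\qquad\text{for all }Q\in B.
\end{equation}
Let $K$ bound $|f_1|$ and $|f_0|$. None of these objects depends on $H$.

\paragraph{From the certificate to a mask.} Split times $1,\dots,H$ into $L=\lfloor H/m\rfloor$ blocks and a remainder, and write $a^{(l)}$ for block $l$ of $a$. Let $U$ consist of $X_0$ and independent forests $\xi_{j,l}\sim\rho$, for $j\in\{0,1\}$ and $l\le L+1$. Under the sequence $a$, read the covariates in block $l$ from the tree of $\xi_{a_0,l}$ indexed by the state just before that block. The remainder uses $\xi_{a_0,L+1}$. By \eqref{treelaw}, this produces the given design. Put
\[
F(U,a)=\mathbb I\Big[\sum_{l=1}^Lf_{a_0}(\xi_{1,l},\xi_{0,l},a^{(l)})\ge0\Big].
\]
Then \eqref{order} implies \eqref{m1}.

For a history $z$, let $s_l=z_{(l-1)m}$, and let $\hat Q_z$ be the empirical distribution of the $L$ pairs $(s_l,z^{(l)})$. Set $G=\{z:\hat Q_z\in B\}$. The event $Z(t)=z$ fixes $X_0$ and imposes a separate condition on each forest $\xi_{t_0,l}$, namely that its tree $s_l$ produces $z^{(l)}$. By \eqref{posterior}, given $Z=z$, the summands defining $F(U,t)$ are independent with means $\bar f_{t_0}(s_l,z^{(l)})$. For $z\in G$, \eqref{gap} shows that their sum has mean at most $-L$ if $t_0=1$, and at least $L$ if $t_0=0$. Hoeffding's inequality gives \eqref{m2} with
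\begin{equation}\label{eps}
\epsilon=e^{-L/(2K^2)}.
\end{equation}

It remains to bound $\PP(Z\notin G)$. Given $Z_0$, a sequence of $L$ blocks with empirical distribution $Q$ has probability
\[
\prod_lp^{s_l}(z^{(l)})\phi^{s_l}(z^{(l)})=e^{-LI(Q)}\prod_lQ(z^{(l)}\mid s_l).
\]
The last products sum to at most one over such sequences. There are at most $(L+1)^{|\cZ|^{m+1}}$ possible empirical distributions. For large $H$, therefore,
\begin{equation}\label{good}
\PP(Z\notin G)\le(L+1)^{|\cZ|^{m+1}}e^{-Lmr'}\le e^{-rH}.
\end{equation}

\paragraph{Parts (c) and (a).} Lemma~\ref{mask}, \eqref{eps} and \eqref{good} give the populations in (c) whenever $0<r<\kappa_m-C/m$ for some $m$. Since $\kappa_m\ge\kappa$, this includes every $r\in(0,\kappa)$.

Take $\mu=\delta=1/2$. The intervals $\mathcal I(P_\pm)$ are at least $1-2e^{-cH}$ apart, and the laws of the two samples are within $2ne^{-rH}$ of each other. Adding the two risks of any estimator gives
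\begin{equation}\label{twopoint}
2\risk\ge(1-2e^{-cH})(1-2ne^{-rH}).
\end{equation}
This completes (c). Finally, if $\kappa<\kappa_m-C/m$ for some $m$, choose $\kappa<r''<r<\kappa_m-C/m$ and $n=\lceil e^{r''H}\rceil$. Then \eqref{twopoint} contradicts (b). This proves (a). \qed

\subsection{Proof of Theorem~\ref{closed}}

We use a standard concentration bound. If the kernel of a Markov chain dominates $\eta\nu_0$, its stationary law is $\nu$, and $|h_k|\le K$, then from any starting point
\begin{equation}\label{conc}
\PP\Big(\Big|\sum_{k=1}^H\big(h_k(X_k)-\E_\nu h_k\big)\Big|\ge u+\frac{2K}\eta\Big)\le2\exp\Big(-\frac{\eta^2u^2}{8K^2H}\Big).
\end{equation}
Indeed, each step of the kernel contracts the oscillation of a function by a factor $1-\eta$. So the mean of the sum and the increments of its Doob martingale are at most $2K/\eta$ in absolute value, and Azuma's inequality applies.

\paragraph{Upper bound.} Each pair in Table~\ref{solutions} is admissible, by using a common uniform variable for the two regimes in each period. Under $\PP^j$ the covariates keep their law, and treatments are independent given the covariates. By \eqref{conc} and Chebyshev's inequality, $H^{-1}\log W_j$ converges in probability to the stationary mean of the per-period divergence. The larger of the two limits is the listed $\kappa$. Lemma~\ref{ipw} gives (b).

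\paragraph{Lower bound.} Let $U=(X_0,X^1_{1:H},X^0_{1:H})$, where $X^1$ and $X^0$ are conditionally independent runs of the chain from $X_0$. Set $X_k(a)=X_k^{a_0}$. Given $Z=z$, the unobserved run is still a chain started at $x_0$. Fix $0<r<\kappa$ and let $G=\{W_{T_0}\le e^{rH}\}$. Since $\E W_{T_0}=1$, we have $\PP(Z\notin G)\le e^{-rH}$. By Lemma~\ref{mask} and \eqref{twopoint}, it suffices to find a mask with exponentially small error on $G$. Write $\log W_j=\sum_{k=1}^H\ell_j(X_k,T_k)$.

\emph{Monotone class.} Write $q=q^*$ and define
\begin{align*}
\theta_1&=(\logit q-\logit\phi)_+,& d_1&=\kl(\max(\phi,q),\phi),\\
\theta_0&=(\logit\phi-\logit q)_+,& d_0&=\kl(\min(\phi,q),\phi).
\end{align*}
These are bounded functions of $x$, with $\bar\theta_j=\E_\nu\theta_j>0$ and $\E_\nu d_j=\kappa$. Moreover,
\[
\ell_1(x,t)=d_1(x)+\theta_1(x)(t-q),\qquad \ell_0(x,t)=d_0(x)-\theta_0(x)(t-q).
\]
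The certificate is
\[
f(x^1,x^0,t)=\frac{\theta_1(x^1)\theta_0(x^0)}{\bar\theta_1\bar\theta_0}(t-q)+\frac{d_1(x^1)-\kappa}{\bar\theta_1}-\frac{d_0(x^0)-\kappa}{\bar\theta_0}.
\]
It is nondecreasing in $t$, so $F(U,a)=\ind{\sum_kf(X^1_k,X^0_k,a_k)\ge0}$ satisfies \eqref{m1}. Averaging $f$ over $x^0\sim\nu$ gives $(\ell_1(x^1,t)-\kappa)/\bar\theta_1$. Averaging it over $x^1\sim\nu$ gives $(\kappa-\ell_0(x^0,t))/\bar\theta_0$. For $z\in G$, the averages over the unobserved coordinate therefore sum to at most $-(\kappa-r)H/\bar\theta_1$ if $t_0=1$, and to at least $(\kappa-r)H/\bar\theta_0$ if $t_0=0$. Applying \eqref{conc} to the unobserved run gives \eqref{m2} with $\epsilon=e^{-cH}$.

\emph{Direct class.} Here $\ell_1=\ell_0=\ell$, and the choice of $q^\circ$ gives $\E_\nu\ell(\cdot,1)=\E_\nu\ell(\cdot,0)=\kappa$. Define $F$ as before with $f(x^1,x^0,t)=\ell(x^1,t)-\ell(x^0,t)$. Condition \eqref{m1} holds with equality. The two averages of $f$ are $\ell(x^1,t)-\kappa$ and $\kappa-\ell(x^0,t)$, so the same argument gives \eqref{m2}.

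\emph{Sustained class.} By exchanging treatment labels, we may assume $\kappa=-\E_\nu\log\phi$. Let $F(U,a)=\ind{-\sum_k\log\phi(X^1_k)>rH}$ if $a_0=0$ or $a=(1,\dots,1)$, and $F(U,a)=0$ otherwise. Again \eqref{m1} holds with equality. If $z\in G$ and $t_0=1$, then $F(U,t)=0$ by the definition of $G$. If $t_0=0$, the run $X^1$ is unobserved, and \eqref{conc} gives $F(U,t)=1$ with conditional probability at least $1-e^{-cH}$. \qed

\subsection{Proof of Theorem~\ref{general}}

Let $U$ consist of $X_0$ and independent uniform variables $\zeta_{j,k},\zeta'_{j,k}$, for $j\in\{0,1\}$ and $1\le k\le H$. Under $a$, generate $X_k(a)$ in two steps. First take the $\zeta_{a_0,k}$-quantile of the conditional law of $\phi_k(1\mid Z_{0:k-1},X_k)$ given the history. Then use $\zeta'_{a_0,k}$ to draw $X_k$ from its conditional law given the history and that value. This produces the design.

Let $\sigma_{j,k}=\operatorname{sign}(\zeta_{j,k}-1/2)$. Let $\mathcal G_k$ be generated by $Z_{0:k}$ and all the uniform variables up to time $k$. For a quantile function $v$, the difference $\int_{1/2}^1v-\int_0^{1/2}v$ is the mean absolute deviation from the median. Hence $\E[\sigma_{T_0,k}T_k\mid\mathcal G_{k-1}]=\Delta_k$. Define
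\[
S(a)=\sum_{k=1}^H(1-\sigma_{1,k})(1+\sigma_{0,k})(a_k-q),\qquad g_a(U)=\tfrac12a_0+\tfrac12\ind{S(a)\ge0}.
\]
The coefficients in $S$ are nonnegative, so $g_a(U)$ has the stated monotonicity and effects.

Put $R_k=\{(1-\sigma_{1,k})(1+\sigma_{0,k})-1\}(T_k-q)$. It lies in a fixed interval of length at most 4. Given $\mathcal G_{k-1}$, the sign $\sigma_{1-T_0,k}$ is symmetric and independent of $(\sigma_{T_0,k},T_k)$. Therefore $\E[R_k\mid\mathcal G_{k-1}]=-(2T_0-1)\Delta_k$, and
\[
S(T)/H=\bar T-q-(2T_0-1)\bar\Delta+M/H,
\]
where $M$ is the sum of the conditionally centered $R_k$. Suppose that $|\bar T-q|\le\bar\Delta-\gamma$ and $(2T_0-1)M<\gamma H$. Then $\ind{S(T)\ge0}=1-T_0$, and so $g_T(U)=1/2$. By the Azuma--Hoeffding inequality given $Z_0$, the second condition fails with probability at most $e^{-\gamma^2H/8}$. This proves the distance bound.

In a finite Markov design, $\Delta_k$ is a function of $Z_{k-1}$. Its stationary mean $\Delta$ is positive if $\phi(1\mid s,\cdot)$ is nonconstant for some $s$. Let $q$ be the stationary treatment probability and $\gamma=\Delta/2$. Applying \eqref{conc} to the chain $(Z_k)$, with $\eta^2$ in place of $\eta$, makes the distance at most $e^{-cH}$ for some $c>0$ and large $H$. Replacing $Y(a)$ by $1-Y(a)$ gives a second population with the opposite effects. As in \eqref{twopoint}, $\liminf\risk\ge1/2$ for $n=\lceil e^{cH/2}\rceil$ in all three classes. Theorem~\ref{main}(b) then forces $\kappa\ge c/2$. \qed

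\subsection{Proof of Theorem~\ref{window}}

Choose $m$, $B$, $f_1$ and $f_0$ for the monotone class as in Section~\ref{proofmain}. Let $f(\xi_1,\xi_0,a)=\max_{b\le a}f_0(\xi_1,\xi_0,b)$. This function is nondecreasing in $a$, and $f_0\le f\le f_1$ by \eqref{order}. So \eqref{gap} still holds when both $f_1$ and $f_0$ are replaced by $f$.

Split the last $h$ periods into $L=\lfloor h/m\rfloor$ blocks and a remainder, and define $G$ from these blocks as before. The bound \eqref{good} holds from every starting state, so $\PP(Z\notin G)\le e^{-rh}$ for large $h$, uniformly in $H$. Let $\epsilon$ be as in \eqref{eps}, $J=\lceil\epsilon^{-1/2}\rceil$ and $v(a)=\lfloor J\psi(a_{0:H-h})\rfloor$.

Generate the covariates up to time $H-h$ from $X_0$ and independent randomization with the transitions $p$. In the last $h$ periods, read them from the forests $\xi_{v(a),l}$, where the $\xi_{v,l}\sim\rho$, for $0\le v\le J$ and $l\le L+1$, are independent of each other and of the earlier randomization. For $i>j$ put
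\[
F_{ij}(a)=\mathbb I\Big[\sum_{l=1}^Lf(\xi_{i,l},\xi_{j,l},a^{(l)})\ge0\Big],\qquad
F_U(a)=\frac1J\sum_{w=1}^J\ \max_{j<w}\ \min_{i\ge w}F_{ij}(a).
\]
The function $F_U$ depends only on the last $h$ treatments and is nondecreasing in them.

Condition on $Z=z\in G$ and write $v=v(t)$. By the argument for \eqref{eps} and a union bound, with probability at least $1-J\epsilon$ we have $F_{vj}(t)=0$ for all $j<v$ and $F_{iv}(t)=1$ for all $i>v$. On this event, term $w$ of $F_U(t)$ equals one if $w>v$, by taking $j=v$. It equals zero if $w\le v$, by taking $i=v$. Hence $F_U(t)=1-v/J$.

Let $y_a=\frac12(v(a)/J+F_U(a))\in[0,1]$ and $\beta(z)=\ind{z\in G}\,\E[y_T-\frac12\mid Z=z]$. We have just shown that $|\beta|\le J\epsilon/2$. Set
\[
g_a(U)=\frac12+\frac{y_a-\frac12-\beta(Z(a))}{1+J\epsilon}\in[0,1].
\]
Then $\E[Y\mid Z=z]=1/2$ on $G$, so the observed law is within $e^{-rh}$ of $\mathbb O_{1/2}$. Finally, $g_a(U)$ differs from $\frac12\psi+\frac12F_U$ by at most $J\epsilon+1/(2J)\le3\sqrt\epsilon$. This is at most $e^{-ch}$ for some $c>0$ and all large $h$. \qed

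\end{document}
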